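# Relay-Fun: Optimal Federated Unlearning against a Malicious Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated client can remove its records from a trained model by sending one update to the server while all other clients stay offline. However, this update exposes the records that the client wants forgotten. This paper determines the cost of keeping them secret from a malicious server that colludes with $c$ clients. For $T$ requests, each of at most $m$ out of $n$ records, certified and private unlearning of smooth strongly convex models in dimension $d$ has minimax squared error of order $\frac{dm^2}{n^2\epsilon^2}(c+\sqrt T)$ if local datasets are disjoint, and $\frac{dm^2}{n^2\epsilon^2}(c^2+T^{2/3})$ if they may overlap. Both rates are tight up to a factor $\ln(1/\delta)$ in polynomially large federations. The lower bounds allow arbitrary trusted setup, storage and communication. They rule out the polylogarithmic dependence on $T$ that a trusted curator achieves. The first rate is attained by an efficient algorithm, Relay-Fun, in which later requesters help to remove the noise of earlier ones.**

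***Index Terms*—federated learning, machine unlearning, differential privacy, forking attacks, lower bounds**

## I. Introduction

Machine unlearning lets users withdraw their data from a trained model. In federated learning (FL), retraining is often impossible, because most clients cannot be reached when a request arrives. The Appro-Fun algorithm of Xiong, Li and Cai [1] therefore involves only two parties. The requester uploads a Newton correction, and the server applies it and adds Gaussian noise.

This design leaves two questions open. First, the server sees the correction before any noise is added. Such model differences can reveal the deleted records [4]–[6], although FL exists to keep records away from the server. Second, local datasets are assumed to be disjoint. Overlapping datasets, where one client deletes a record that another still holds, are posed as future work in [1].

For the first question, two extremes are known. If each requester adds its own noise, the squared error grows linearly with the number $T$ of requests. A trusted curator can correlate the noise and pay only $O(\log^2T)$ [7], [8]. One might expect cryptography to emulate the curator, as it does when helper clients are available [9], [10].

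We show that this is impossible when only the requester is online. A requester learns the history from the server, so the server can present different histories to different requesters and average the resulting models. We determine how much damage this causes. The contributions are as follows:

- We propose Relay-Fun, which is certified and private against a malicious server with $c$ colluders. Its squared error scales as $c+\sqrt T$, with one message in each direction per request (Theorem 1).
- We prove a matching lower bound for all protocols (Theorem 2). The dependence on $T$ and $c$ is the same even for privately counting bits (Corollary 1).
- We prove that overlapping datasets are polynomially harder: the optimal scaling is $c^2+T^{2/3}$ (Theorems 3 and 4).

TABLE I: Squared error in units of $dm^2/(n^2\epsilon^2)$, ignoring $\ln(1/\delta)$. The first two rows apply known mechanisms to Newton corrections.

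| Setting | Error |
|---|---|
| Trusted curator, disjoint data | $O(\log^2T)$ |
| Independent local noise, disjoint data | $O(T)$ |
| **Malicious server, disjoint data** | $\Theta(c+\sqrt T)$ |
| **Malicious server, overlapping data** | $\Theta(c^2+T^{2/3})$ |

Sections II and III cover related works and preliminaries. Section IV presents the model and the algorithm, Section V the lower bound, and Section VI the overlapping case. Section VII concludes. The theorems are proved in the Appendix.

## II. Related Works

Certified unlearning by a noisy Newton step is due to [2], [3], and it was brought to the requester-only federated setting in [1]. Recent works study optimal utility [11] and optimal Gaussian noise for request sequences [12]. These guarantees concern the released models and do not limit what the operator learns from a request. Storing auxiliary "tickets" with the users was proposed in [13].

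Private running sums have polylogarithmic error with a trusted curator [7], [8] and polynomial error in the local model [14]. Polynomial lower bounds for a trusted curator are known for harder functions [15] or stronger requirements [16], [17]. Our bounds apply to tasks that a trusted curator solves easily.

The closest works remove the curator from correlated-noise training. Ball *et al.* [9] use cohorts that are fixed in advance and prove semi-honest security. Takagi and Hasegawa [10] observe that a server can strip correlated noise by replaying a round with different cohorts, which is a form of forking [18]. They prevent this by calling on randomly chosen clients as auditors. Neither resource exists when only the requester is online. To our knowledge, no earlier work bounds the error that forking imposes on all protocols, or gives an optimal protocol that tolerates it.

Several of our tools are borrowed. The attacks use a martingale of expected outputs as in coin tossing [20], the residual-function attack on one-pass protocols [19], and fingerprinting [21]. The algorithms use secret sharing [22], [23], shared masks [24], polynomial designs [26], one-time truth tables [27] and periodic recomputation [15]. Binding shares to a label is in the spirit of [25].

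## III. Preliminary

Client $k\in\mathcal K=\{1,\dots,K\}$ holds a set $\mathcal D_k$ of records, and $\mathcal D=\bigcup_k\mathcal D_k$. Distinct records may have equal features. A number $n$ with $n\le|\mathcal D|\le2n$ is public. For a set $S$ of records and a closed convex set $\mathcal W\subset\mathbb R^d$, let
$$F_S(w)=\frac1n\sum_{z\in S}l(w,z),\qquad w^*(S)=\arg\min_{w\in\mathcal W}F_S(w).$$
Following [1], [3], we assume the following on $\mathcal W$ for every $z$.

1) **(Lipschitz Continuity)** $l(\cdot,z)$ is $\iota$-Lipschitz.
2) **(Strong Convexity)** $l(\cdot,z)$ is $\tau$-strongly convex.
3) **(Smoothness)** Its gradient is $\mu$-Lipschitz and its Hessian is $M$-Lipschitz.
4) **(Stationarity)** $\nabla F_S(w^*(S))=0$ for every nonempty $S$.

The $O(\cdot)$ notation hides only $\iota,\tau,\mu,M$. The lower bounds use the *quadratic loss* $\frac12\|w-g(z)\|^2$, with features $\|g(z)\|\le1$ and $\mathcal W$ the ball of radius 2. It satisfies all four assumptions.

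Throughout, $2\le T\le K$, $0\le c\le T$, $Tm\le n/2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. We write
$$u=\frac mn,\qquad\Delta=\frac{\iota u}\tau,\qquad\lambda=\ln\frac2\delta,\qquad\rho=\frac{\epsilon^2}{16\lambda}.$$

Two laws are *$(\epsilon,\delta)$-indistinguishable* if each gives every event probability at most $e^\epsilon$ times that under the other, plus $\delta$. They are *$\rho'$-close* if their Rényi divergences of every order $\alpha>1$ are at most $\alpha\rho'$ in both directions. We use three facts from [28]:

- $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are $\|x-x'\|^2/(2\sigma^2)$-close.
- Closeness is preserved by post-processing and adds under adaptive composition.
- For the value of $\rho$ above, $\rho$-close laws are $(\epsilon,\delta/2)$-indistinguishable.

The next two lemmas are standard.

**Lemma 1.** *If $|S|,|S'|\ge n/2$ and $|S\triangle S'|\le km$, then $\|w^*(S)-w^*(S')\|\le2k\Delta$.*

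*Proof.* Let $w,w'$ be the two minimizers. Both objectives are $\tau/2$-strongly convex, so
$$\tfrac\tau2\|w-w'\|^2\le(F_S-F_{S'})(w')-(F_S-F_{S'})(w)\le k\iota u\|w-w'\|.\qquad\square$$

**Lemma 2.** *Let $\mathsf P,\mathsf Q$ be $(\epsilon,\delta)$-indistinguishable and $|X|\le b$. Then*
$$|\mathbb E_{\mathsf P}X-\mathbb E_{\mathsf Q}X|\le2\epsilon\,\mathbb E_{\mathsf Q}|X|+2\delta b,\qquad\mathbb E_{\mathsf P}|X|\le3\,\mathbb E_{\mathsf Q}|X|+\delta b.$$

*Proof.* For $X\ge0$, integrating tail probabilities gives $e^{-\epsilon}(\mathbb E_{\mathsf Q}X-\delta b)\le\mathbb E_{\mathsf P}X\le e^\epsilon\mathbb E_{\mathsf Q}X+\delta b$. Apply this to $X^+$, $X^-$ and $|X|$, and use $e^\epsilon\le1+2\epsilon$. □

We often apply Lemma 2 conditionally on the inputs and then average.

## IV. Private Federated Unlearning

A *protocol* has two phases. The *setup* is a trusted computation at training time, when all clients are online. It reads the datasets and gives the server an initial state and each client a private ticket. These may be arbitrarily large and correlated. The setup does not know the future requests or who will make them. The server then publishes a model $w_0=\mathscr A(\mathcal D_1,\dots,\mathcal D_K)$, where the learning algorithm $\mathscr A$ is defined for datasets of all sizes.

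Afterwards, at most $T$ clients each make one request. Client $j$, with request $\mathcal U_j\subseteq\mathcal D_j$ and $|\mathcal U_j|\le m$, runs an arbitrary interactive *session* with the server and then goes offline. Its behavior depends only on its dataset, ticket, request, coins and the server's messages. After session $t$, the server publishes $w_t$. Let $\mathcal U^t$ be the union of the first $t$ requests.

**Definition 1 (Certified Unlearning, after [1]).** *A protocol is certified if, for all datasets, all fixed request sequences and all $t\le T$, the model $w_t$ of an honest execution is $(\epsilon,\delta)$-indistinguishable from $\mathscr A(\mathcal D_1\setminus\mathcal U^t,\dots,\mathcal D_K\setminus\mathcal U^t)$. Its error $\mathcal E$ is the supremum of $\mathbb E\|w_t-w^*(\mathcal D\setminus\mathcal U^t)\|^2$ over the same choices, including $t=0$.*

An *input* lists the dataset of every client and the request it would make. Two inputs are *neighbors at $j$* if they agree for all other clients and the two versions of $\mathcal D_j$ differ by replacing at most $m$ records. The two requests of $j$ are arbitrary.

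**Definition 2 (Privacy against the Server).** *An adversary controls the server and a fixed set of at most $c$ clients, and holds sessions with at most $T$ honest clients, once each. A protocol is private if the view of every adversary is $(\epsilon,\delta)$-indistinguishable on any two inputs that are neighbors at an honest client.*

Until Section VI, the local datasets are disjoint.

### A. Local Model Unlearning

Let $\sigma^2=24\Delta^2/\rho$. The setup computes $\hat w=w^*(\mathcal D)+\xi_0$ with $\xi_0\sim\mathcal N(0,\sigma^2I)$, and the projection $v$ of $\hat w$ onto $\mathcal W$. It draws a $d\times d$ matrix $G$ with independent $\mathcal N(0,6\mu^2u^2d/\rho)$ entries. Let $H$ be a symmetric matrix with $H\succeq\tau I$ that is nearest to $\nabla^2F_{\mathcal D}(v)+G$ in operator norm. Every ticket contains $v$ and $H$. The correction of client $j$ is
$$x_j=H^{-1}\nabla F_{\mathcal U_j}(v),\qquad\|x_j\|\le\Delta.\tag{1}$$
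Unlike [1], we use the global Hessian, because the target is the minimizer of the global loss.

### B. Federated Noise Removal

Each requester uploads $x_j$ plus its own noise. Later requesters let the server learn the accumulated noise approximately. A malicious server can obtain several such estimates, but each one costs it about $\sqrt T$ honest sessions. Set
$$h=\lceil\sqrt T\rceil,\qquad B=c+h.$$

*1) Sharing:* We use Shamir's scheme on the torus $\mathbb G=(\mathbb R/q\mathbb Z)^d$. To share $a\in\mathbb R^d$, draw $b_1,\dots,b_{B-1}$ independently and uniformly from $\mathbb G$, and give client $k$ the value $P(k)=a+\sum_ik^ib_i$.

- **(S1)** Any $B-1$ shares are independent and uniform, whatever $a$ is. Indeed, the integer matrix $(k^i)$ has full row rank, so it defines a surjective homomorphism of tori.
- **(S2)** Any $B$ shares determine $K!\,a$ modulo $q$, because $K!$ times each Lagrange coefficient is an integer [23].

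The centered residue in (S2) recovers $a$ unless $K!\|a\|_\infty\ge q/2$, which we call an *overflow*. A wrongly recovered value has norm at most $\|a\|$, and all our secrets have Gaussian tails. We can therefore fix $q$ so large that overflows in an honest execution have total probability at most $\delta/12$ and add at most $\sigma^2$ to the error.

*2) Labels:* A *label* is a set $S\subseteq\mathcal K$ with $|S|\le T$. Take a prime $p>\max\{K,2T^2\}$ of that order, and let
$$\Gamma(S)=\Big\{\Big(a,\prod_{k\in S}(a-k)\Big):a\in\mathbb F_p\Big\}\subset\mathbb F_p^2.$$
Distinct labels give distinct polynomials of degree at most $T$, so
$$|\Gamma(S)|=p,\qquad|\Gamma(S)\cap\Gamma(S')|\le T\quad(S\ne S').\tag{2}$$
The setup draws independent secrets $\xi_k\sim\mathcal N(0,\sigma^2I)$ for $k\in\mathcal K$ and $\eta_e\sim\mathcal N(0,h\sigma^2I/p)$ for $e\in\mathbb F_p^2$, and shares each of them independently. Client $k$ also receives $\xi_k$ itself. By adding its shares, client $k$ can compute a share $P_S(k)$ of
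$$o_S=\sum_{i\in S}\xi_i+\eta_S,\qquad\text{where }\eta_S=\sum_{e\in\Gamma(S)}\eta_e.$$

---
**Algorithm 1** Relay-Fun

**Input:** the setup above, with sessions grouped into consecutive blocks of $B$

**Output:** models $w_0,w_1,\dots$

1. **server executes:** set $y\leftarrow0$ and $o\leftarrow0$, and publish $w_0=\hat w+\zeta_0$
2. **for** session $t=1,2,\dots$ with requester $j$ **do**
3. &emsp;**server executes:** send the set $S$ of requesters in all completed blocks
4. &emsp;**client $j$ executes:** upload $y_j=x_j+\xi_j$ and, if $S$ is a label, $P_S(j)$
5. &emsp;**server executes:** set $y\leftarrow y+y_j$
6. &emsp;if $t$ completes a block other than the first, recover $o_S$ and set $o\leftarrow o_S$
7. &emsp;publish $w_t=\hat w+y-o+\zeta_t$
---

Without overflow, the noise in $y-o$ consists of fewer than $2B$ vectors $\xi_k$ and at most one $\eta_S$. It is thus $\mathcal N(0,s_tI)$ for a known $s_t\le3B\sigma^2$. The server draws $\zeta_t\sim\mathcal N(0,(\bar\sigma^2-\sigma^2-s_t)I)$ afresh, where
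$$\bar\sigma^2=(3B+1)\sigma^2+\frac{\gamma^2}{2\rho},\qquad\gamma=C\,Tu^2\Big(T+\frac{d\lambda}\epsilon\Big),\tag{3}$$
and $C$ is a large constant depending on $\iota,\tau,\mu,M$. In particular, $\mathscr A$ outputs $w^*(\mathcal D)+\mathcal N(0,\bar\sigma^2I)$.

**Lemma 3.** *Fix vectors $x_k$ of norm at most $\Delta$. If the vector of one honest client $j$ is changed, the two views of any adversary in Algorithm 1 are $6\Delta^2/\sigma^2$-close.*

*Proof.* We first remove the shares from the view. By (S1), the colluders' shares are independent of the secrets. Condition on these shares and on all secrets. The sharing polynomials are then independent, and each is uniform on a coset of the group of polynomials that vanish at 0 and at the colluders.

Honest clients receive at most $T$ labels. By (2) and $p>T^2$, each new label $S$ has some $e\in\Gamma(S)$ that no earlier label used. Hence, given the past, $P_S$ is uniform among the polynomials with $P_S(0)=o_S$ and the prescribed values at the colluders. By (S1), its first $h-1$ honest shares are uniform and independent of the secrets. Later shares can be simulated from $o_S$ and the shares already seen.

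Call $S$ *opened* once it has received $h$ honest shares. At most $T/h\le h$ labels are opened. Give the adversary all $\xi_k$ with $k\ne j$. Its view is then a post-processing of adaptive observations of
$$x_j+\xi_j\qquad\text{and}\qquad\mathbf 1[j\in S]\,\xi_j+\eta_S\quad(S\text{ opened}).\tag{4}$$

Consider a fixed list of at most $h$ labels. In each coordinate, the covariance matrix of the $\eta_S$ has diagonal entries $h\sigma^2$ and off-diagonal entries between 0 and $h\sigma^2/(2T)$. It therefore dominates $(h\sigma^2/2)I$. So the conditional precision of $\xi_j$, given the second group in (4), is at most
$$\frac1{\sigma^2}+h\cdot\frac2{h\sigma^2}=\frac3{\sigma^2}.$$

Now fix the adversary's coins, and let $\phi_x$ be the density of the observations when $x_j=x$. A sequence of observations determines the queries that were made. Its density equals the Gaussian density for that fixed list of queries, since both are products of the same conditional densities. Thus, at each sequence, $\ln\phi_x$ is quadratic in $x$ with Hessian $-aI$ for some $0\le a\le3/\sigma^2$. For $\alpha>1$ this gives, pointwise,
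$$\phi_x^\alpha\phi_{x'}^{1-\alpha}\le\phi_{\alpha x+(1-\alpha)x'}\exp\Big(\frac{3\alpha(\alpha-1)\|x-x'\|^2}{2\sigma^2}\Big).$$
Integrate and use $\|x-x'\|\le2\Delta$. □

**Theorem 1.** *On disjoint datasets, Relay-Fun is certified and private. Its error is*
$$\mathcal E=O\Big(\frac{du^2\lambda}{\epsilon^2}\Big[c+\sqrt T+u^2T^2\Big(T+\frac{d\lambda}\epsilon\Big)^2\Big]\Big).$$
*If $n/m\ge T^{3/4}(T+d\lambda/\epsilon)$, this is $O\big(du^2\lambda(c+\sqrt T)/\epsilon^2\big)$.*

The proof is in Appendix A. A ticket holds $O(d^2+p^2d)$ real numbers, and a requester uploads $2d$ of them.

## V. Forking Attack and Lower Bound

Let $\omega$ collect the datasets, the setup randomness and the coins of all parties. A *path* is a sequence of distinct clients. Given $\omega$ and the requests, the model published at the end of an honest execution is a function of the path. A malicious server can save its state and continue from it with several disjoint groups of clients. Each client then sees part of a legitimate honest execution.

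We arrange these continuations in a *grid*, a uniformly random array of distinct clients with $R$ rows and $L$ columns. A path through the grid takes one client from each column, in order. If the last few columns are shuffled independently, their rows form $R$ disjoint continuations, each uniformly distributed.

**Lemma 4.** *Fix the grid, and let $\chi$ be a vector-valued function of a continuation, with mean zero. Its average over $N<R$ shuffled rows has second moment at most $2\,\mathbb E\|\chi\|^2/N$. This also holds if $\chi$ uses additional independent randomness for each row.*

*Proof.* Within a column, the entry of a second row is uniform among the entries other than that of the first row. This Markov operator has eigenvalue 1 on constants and $-1/(R-1)$ on their orthogonal complement. So its tensor power has norm at most $1/(R-1)\le1/N$ on mean-zero functions. Each cross term is therefore at most $\mathbb E\|\chi\|^2/N$, and the diagonal terms contribute $\mathbb E\|\chi\|^2/N$ in total. With additional randomness, first average it out in the cross terms. □

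**Lemma 5.** *Let $L=\max\{\lfloor\sqrt{T/2}\rfloor,\lfloor c/2\rfloor\}$, and let the requests be determined by $\omega$. There is a random attack plan, independent of $\omega$, with an honest target $j$ and two families $\Pi_{\rm in},\Pi_{\rm out}$ of paths of length $L$, such that:*

*(i) The adversary obtains the final model of every path in both families.*

*(ii) A random member of either family is a uniformly random path. Given that path, $j$ is uniform on it for $\Pi_{\rm in}$, and uniform outside it for $\Pi_{\rm out}$.*

*(iii) For a vector-valued function $\chi$ of $\omega$ and the path, let $Z[\chi]$ be its average over $\Pi_{\rm out}$ minus its average over $\Pi_{\rm in}$. Then $\mathbb E\|Z[\chi]\|^2\le12\,\mathbb E\|\chi\|^2/L$, where the path on the right is uniformly random.*

*Proof.* Choose a grid, a uniform $t\le L$, a uniform prefix through the first $t-1$ columns, and two distinct uniform clients $j,j'$ in column $t$. Given $\omega$ and the grid, let $\chi_t$ be the conditional mean of $\chi$ given the first $t$ clients of a uniform path through the grid. Put $Z^*=\chi_t(\text{prefix},j')-\chi_t(\text{prefix},j)$. Martingale increments are orthogonal and $t$ is uniform, so
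$$\mathbb E\|Z^*\|^2=\frac{2R}{R-1}\,\mathbb E\|\chi_t-\chi_{t-1}\|^2\le\frac4L\,\mathbb E\|\chi\|^2.$$

*Forking.* If $L=\lfloor\sqrt{T/2}\rfloor$, take $R=2L$. The server runs the prefix, and runs both $j$ and $j'$ from the resulting state. It shuffles the later columns and continues $L$ of their rows after $j$, which gives $\Pi_{\rm in}$. It continues the other $L$ rows after $j'$, which gives $\Pi_{\rm out}$. No client is used twice, and there are at most $2L^2\le T$ sessions. The difference $Z[\chi]-Z^*$ has conditional mean zero, and its second moment is at most $8\,\mathbb E\|\chi\|^2/L$ by Lemma 4.

*Collusion.* Otherwise, take $R=2$ and corrupt the $2L-1\le c$ grid clients other than $j$. After one session with $j$, the adversary can simulate every continuation after $j$ and after $j'$. Taking all of them gives $Z[\chi]=Z^*$.

In both cases, (ii) holds because the grid is uniformly random. □

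The forking attack needs no colluders, and its clients arrive in uniformly random order. It only copies the server's state and averages published models, so encrypting that state is of no use.

As a first application, let each client hold a bit, let neighbors differ in one bit, and let the server publish the sum of the bits of all clients seen so far.

**Corollary 1.** *For $\epsilon=1$ and $\delta\le1/8$, the optimal worst-case mean squared error of private counting in this model is $\Omega(c+\sqrt T)$ and $O(\lambda(c+\sqrt T))$.*

*Proof.* The upper bound follows from Lemma 3 by publishing $y-o$. For the lower bound, let $V$ be the error and take independent uniform bits $b_k$. Apply Lemma 5 to the published count minus the true count. An adversary that knows all other bits obtains an estimate $Y\in[0,1]$ with $\mathbb E(Y-b_j)^2\le12V/L$. If the protocol is instead run with a fresh bit for $j$, this expectation is at least $1/4$. Lemma 2 gives $1/4\le36V/L+\delta$. □

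For unlearning, we also obtain the optimal dependence on $d$ and $\epsilon$. Certification forces the model to lose its correlation with a record as soon as that record is deleted, and the attack detects this loss.

**Theorem 2.** *Let $Km\le n$ and $\delta\le10^{-5}/K$. For the quadratic loss on disjoint datasets, every certified and private protocol has*
$$\mathcal E=\Omega\Big(u^2\min\Big\{K^2,\ \frac{d(c+\sqrt T)}{\epsilon^2}\Big\}\Big).$$

The proof is in Appendix B. When $K^2\ge d(c+\sqrt T)/\epsilon^2$, this matches the second bound of Theorem 1 up to the factor $\lambda$.

## VI. Overlapping Datasets

We now allow the sets $\mathcal D_k$ to intersect. The target remains $w^*(\mathcal D\setminus\mathcal U^t)$, as in the definition of [1]. Thus a shared record counts once, and a conflict is resolved in favor of the client that asks for deletion.

A requester can no longer compute its own correction, because it does not know whether its records were already removed. One remedy is to publish a slightly outdated model, with enough noise to hide the requests that have not yet been applied.

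**Theorem 3.** *Under Assumptions 1 and 2 alone, there is a certified and private protocol for arbitrary overlapping datasets with*
$$\mathcal E=O\Big(\frac{du^2\lambda}{\epsilon^2}\big(c^2+T^{2/3}\big)\Big).$$

This protocol, given in Appendix C, has tickets of exponential size. Its error cannot be improved by more than the factor $\lambda$.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $T\ge1/\kappa$, $\delta\le\kappa u^2$ and $n/m\ge d(c+T^{1/3})/(\kappa\epsilon^2)$. For the quadratic loss, every certified and private protocol for overlapping datasets has*
$$\mathcal E=\Omega\Big(\frac{du^2}{\epsilon^2}\big(c^2+T^{2/3}\big)\Big).$$
*This holds even if all clients hold the same dataset and only their requests are private.*

The proof is in Appendix D. The exponent changes because an accurate model must react when two requests coincide. Its variance is spread over about $L^2$ pairs of positions, so a typical pair is protected by only a $1/L^2$ fraction of it. Isolating one pair takes $L^2$ forks of length $L$, which costs $L^3$ sessions.

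A trusted curator handles these instances with polylogarithmic dependence on $T$. It applies [7], [8] to the indicators of first occurrences, and changing one request alters at most three of them.

## VII. Conclusion & Further Work

We determined, up to a factor $\ln(1/\delta)$, the cost of hiding deletion requests from a malicious server when only the requester is online. It scales as $c+\sqrt T$ for disjoint data and as $c^2+T^{2/3}$ for overlapping data. Better accuracy requires a resource outside this model, such as clients that return or a log that the server cannot fork.

The upper bounds assume a trusted setup, exact real arithmetic and one request per client. As in [1], each published model is certified separately. It remains open to attain Theorem 3 with polynomial-size tickets, and to find the optimal rate when a record is kept until all of its holders withdraw it.

## APPENDIX

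### A. Proof of Theorem 1

*Privacy.* Neighbors satisfy $|\mathcal D\triangle\mathcal D'|\le2m$. By Lemma 1, $w^*(\mathcal D)$ has sensitivity $4\Delta$, so releasing $\hat w$ costs $\rho/3$. Given $\hat w$, the matrix $\nabla^2F_{\mathcal D}(v)$ has Frobenius sensitivity at most $2\mu u\sqrt d$, so releasing $H$ costs $\rho/3$. Given both, the corrections differ only at client $j$, and the rest of the view costs $\rho/4$ by Lemma 3. The total is less than $\rho$.

*Newton residual.* Write $\mathcal U=\mathcal U^t$, $w=w^*(\mathcal D)$ and $w'=w^*(\mathcal D\setminus\mathcal U)$. By disjointness, the corrections sum to $H^{-1}\nabla F_{\mathcal U}(v)$. Let $r=w'-w-H^{-1}\nabla F_{\mathcal U}(v)$. Stationarity gives $\nabla F_{\mathcal D}(w)=0$ and $\nabla F_{\mathcal D}(w')=\nabla F_{\mathcal U}(w')$, so
$$Hr=\big[H(w'-w)-\nabla F_{\mathcal D}(w')+\nabla F_{\mathcal D}(w)\big]+\big[\nabla F_{\mathcal U}(w')-\nabla F_{\mathcal U}(v)\big].$$
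By Lemma 1, $\|w'-w\|\le2T\Delta$. The segment $[w,w']$ therefore lies within distance $b=\|\xi_0\|+2T\Delta$ of $v$. Since $\nabla^2F_{\mathcal D}(v)\succeq\tau I$, the choice of $H$ gives $\|H-\nabla^2F_{\mathcal D}(v)\|\le2\|G\|$. Hence
$$\tau\|r\|\le(2\|G\|+2Mb)\,2T\Delta+\mu Tu\,b.$$
By standard Gaussian bounds, $\|\xi_0\|$ and $\|G\|$ are $O(\sqrt d+\sqrt\lambda)$ times the standard deviation of their entries, both in root mean square and with probability $1-\delta/4$. Both are thus $O(ud\lambda/\epsilon)$. For $C$ large in (3), we get $\mathbb E\|r\|^2\le\gamma^2$ and $\Pr[\|r\|>\gamma]\le\delta/4$.

*Certification and error.* Suppose first that recovery never overflows. Then
$$w_t=w'-r+\xi_0+\zeta,$$
where $\zeta\sim\mathcal N(0,(\bar\sigma^2-\sigma^2)I)$ is independent of $(\xi_0,G)$. The output of $\mathscr A$ on the retained data has the law of $w'+\xi_0+\zeta$. Since $\bar\sigma^2-\sigma^2\ge\gamma^2/(2\rho)$, the two laws are $\rho$-close given any $(\xi_0,G)$ with $\|r\|\le\gamma$. So they are $(\epsilon,3\delta/4)$-indistinguishable, and overflows add at most $e^\epsilon\delta/12\le\delta/4$. Finally, $\mathcal E=O(d\bar\sigma^2+\gamma^2)$, which is the stated bound. □

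### B. Proof of Theorem 2

Let $L$ be as in Lemma 5. Then $1\le L\le K/2$ and $L=\Omega(c+\sqrt T)$. Put $\kappa=10^{-5}$.

Draw $\theta$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $\theta$, draw $g_1,\dots,g_K\in\{\pm d^{-1/2}\}^d$ with mean $\theta$ and all coordinates independent. Note that $\mathrm{Cov}(g_k\mid\theta)\preceq I/d$. Client $k$ holds $m$ records with feature $g_k$, and these form its request. The other $n-Km$ records have feature 0.

For a uniformly random path $\pi$ of length $L$, let $\bar g$ be the mean of $g_k$ over $k\notin\pi$. The retrained model is $\frac{m(K-L)}{n-Lm}\bar g$. Let $f$ be the projection of $\frac{n-Lm}{m(K-L)}w_L$ onto the unit ball. Then
$$V:=\mathbb E\|f-\bar g\|^2\le4\mathcal E/(uK)^2.$$
It suffices to derive a contradiction from
$$V\le\kappa\min\{1,\ dL/(\epsilon^2K^2)\}.\tag{5}$$
Define
$$a_{\rm in}=\frac1L\,\mathbb E\sum_{k\in\pi}\langle f,g_k-\theta\rangle,\qquad a_{\rm out}=\frac1{K-L}\,\mathbb E\sum_{k\notin\pi}\langle f,g_k-\theta\rangle.$$

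*Step 1: accuracy forces correlation.* This is the fingerprinting identity [21]. Put $\vartheta=\sqrt d\,\theta$ and $\phi_i(\vartheta)=\mathbb E[f_i\mid\vartheta]$. Differentiating the product law of the features gives
$$\mathbb E\Big[f_i\sum_k(g_{ki}-\theta_i)\,\Big|\,\vartheta\Big]=\frac{1-\vartheta_i^2}{\sqrt d}\,\partial_i\phi_i(\vartheta).$$
Integrate by parts and sum over $i$. Since $\mathbb E\langle\theta,\bar g\rangle=\mathbb E\|\theta\|^2=1/3$, we obtain
$$La_{\rm in}+(K-L)a_{\rm out}=2\,\mathbb E\langle\theta,f\rangle\ge\tfrac23-2\sqrt V\ge\tfrac12.\tag{6}$$

*Step 2: certification removes correlation with deleted records.* Let $X=\langle f-\bar g,\sum_{k\in\pi}(g_k-\theta)\rangle$. Then $\mathbb EX=La_{\rm in}$ and $|X|\le4L$. Let $\mathsf Q$ be the experiment in which $w_L$ is replaced by the output of $\mathscr A$ on the retained data. Under $\mathsf Q$, the vector $f-\bar g$ is independent of the deleted features given $(\theta,\pi)$. So $\mathbb E_{\mathsf Q}X=0$ and, by Lemma 2,
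$$\mathbb E_{\mathsf Q}|X|\le\sqrt{L/d}\;\mathbb E_{\mathsf Q}\|f-\bar g\|\le\sqrt{L/d}\,(3\sqrt V+2\delta).$$
Lemma 2 and (5) now give $a_{\rm in}\le6\epsilon\sqrt{V/(dL)}+12\delta\le1/(4K)$. Subtracting $Ka_{\rm in}$ from (6) yields
$$(K-L)(a_{\rm out}-a_{\rm in})\ge\tfrac14.\tag{7}$$

*Step 3: the attack detects the difference.* Run the attack of Lemma 5. Client $j$ is on every path of $\Pi_{\rm in}$ and on no path of $\Pi_{\rm out}$. Thus $(K-L)Z[\bar g]=g_j+\Xi$, where $\Xi$ depends only on the plan and $(g_k)_{k\ne j}$, and $\|\Xi\|\le2L\le K$. Define
$$Y=(K-L)Z[f]-\Xi=g_j+(K-L)Z[f-\bar g].$$
The first expression is computed from the view and $(g_k)_{k\ne j}$, and it shows that $\|Y\|\le3K$. By Lemma 5 and (7),
$$\beta:=\mathbb E\|Y-g_j\|^2\le\frac{12K^2V}L,\qquad\mathbb E\langle Y,g_j-\theta\rangle\ge\frac14.\tag{8}$$

*Step 4: privacy.* Let $\mathsf Q'$ be the experiment in which client $j$ has a fresh feature, drawn independently given $\theta$, in place of $g_j$. The two inputs are neighbors at $j$. Under $\mathsf Q'$, the vector $Y$ has the same law as before, but is independent of $g_j$ given $\theta$ and the plan. So $\langle Y,g_j-\theta\rangle$ has mean zero and mean absolute value at most $(1+\sqrt\beta)/\sqrt d$. Lemma 2 and (8) give
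$$\tfrac14\le2\epsilon(1+\sqrt\beta)/\sqrt d+12K\delta,$$
and hence $1+\sqrt\beta\ge\sqrt d/(16\epsilon)$.

Next, let $Y^\circ$ be the projection of $Y$ onto the unit ball. By conditional independence and Lemma 2,
$$\tfrac23=\mathbb E\|g_j-\theta\|^2\le\mathbb E_{\mathsf Q'}\|Y^\circ-g_j\|^2\le3\beta+4\delta.$$
So $\beta\ge1/6$, which implies $1+\sqrt\beta\le4\sqrt\beta$. Therefore $\beta\ge d/(64\epsilon)^2$. By (8), $V\ge dL/(49152\,\epsilon^2K^2)$, contradicting (5). □

### C. Proof of Theorem 3

Set $h=\lceil T^{1/3}\rceil$, $B=c+h$ and $\sigma_1^2=32\Delta^2(1+T/h)/\rho$.

*Protocol.* Each client $k$ enumerates its possible requests as $\mathcal U_k[i]$, where $i$ ranges over the integers modulo $2^{2n}$. Unused indices stand for the empty request. The setup gives the client a uniform pad $r_k$. A label is now a family $(e_k)_{k\in S}$ of indices, where $S\subseteq\mathcal K$ and $|S|\le T$. For every label, the setup computes the entry
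$$w^*\Big(\mathcal D\setminus\bigcup_{k\in S}\mathcal U_k[e_k-r_k]\Big)+\mathcal N(0,\sigma_1^2I)$$
with independent noise. The server receives the entry of the empty label. Every other entry is shared independently with threshold $B$, as in Section IV-B.

In each session, the server sends the label formed by the indices uploaded in all completed blocks. A requester $j$ with request $\mathcal U_j[i]$ uploads $e_j=i+r_j$ and, if the label is nonempty, its share of that entry. At the end of every block except the first, the server recovers the entry. At each time, it publishes the latest entry plus fresh $\mathcal N(0,8B^2\Delta^2I/\rho)$ noise.

*Privacy.* By (S1), the shares can be simulated from the entries that receive at least $h$ honest shares. Including the initial entry, there are at most $1+T/h$ of these, chosen adaptively.

Consider neighbors at $j$. Under both inputs, the masked index of $j$'s request is uniform and independent of the other pads. Condition on it and on the other pads. For every label, including a forged one, the retained sets under the two inputs differ in at most $4m$ records. At most $2m$ come from the datasets, and at most $2m$ from the request attributed to $j$. By Lemma 1, each entry has sensitivity $8\Delta$. Composition gives closeness $(1+T/h)\,32\Delta^2/\sigma_1^2=\rho$.

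*Certification and error.* The latest entry misses fewer than $2B$ requests. By Lemma 1, its mean is within $4B\Delta$ of $w^*(\mathcal D\setminus\mathcal U^t)$. Apart from overflows, $w_t$ and the output of $\mathscr A$ on the retained data are Gaussian with the same variance $\sigma_1^2+8B^2\Delta^2/\rho$ per coordinate. They are therefore $\rho$-close, and overflows add at most $\delta/4$. The error is $O(d\Delta^2(T/h+B^2)/\rho)$. □

### D. Proof of Theorem 4

Let $L=\max\{\lfloor(T/4)^{1/3}\rfloor,\lfloor c/2\rfloor\}$ and $W=4\lceil L/\epsilon^2\rceil$. For small $\kappa$, the hypotheses give $L\ge2$, $uL\le\kappa$ and $dW\le1/u$. We assume
$$\bar v:=\mathcal E/d\le\kappa u^2L^2/\epsilon^2\tag{9}$$
and derive a contradiction. All implied constants below are absolute and independent of $\kappa$.

*Step 1: choosing a direction.* An *item* is a group of $m$ records with the same feature. For each $i\le d$, fix a pool of $W$ items whose feature is the $i$-th basis vector. All clients hold the same dataset, which consists of $n$ records with feature 0 and a subset of each pool. Choose these subsets independently, each by drawing a size uniformly from $\{1,\dots,W\}$ and then a uniform subset of that size.

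The algorithm $\mathscr A$ has error at most $\mathcal E$. By averaging, we can fix a coordinate $i$ and the subsets of all other pools so that its mean squared error in coordinate $i$ is at most $\bar v$. From now on we keep only coordinate $i$ of every model, clipped to $[0,1]$.

With $a$ items from pool $i$, this coordinate of the minimizer is $\psi(a)=a/(A+a)$, for a constant $A$ with $1/u\le A\le A+W\le2/u$. On $[0,W]$ we have $u/4\le\psi'\le u$ and $|\psi''|\le2u^2$. Let $b(a)$ and $v(a)$ be the bias and mean squared error of $\mathscr A$ on a uniform subset of size $a$. Then $b(a)^2\le v(a)$ and $\sum_av(a)\le W\bar v$.

For the initial dataset, draw $a_0$ uniformly from $\{W/2+1,\dots,W\}$ and take a uniform subset of pool $i$ of that size. Give the names $(r,\pm)$, $r=1,\dots,L$, to $2L$ distinct uniformly chosen items of this subset. These choices are part of $\omega$. Every request will be one named item.

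*Step 2: the model counts distinct requests.* Fix a path of length $L$ and the names it requests. Let $J$ be the number of distinct names, and let $f\in[0,1]$ be the final output. The retained part of pool $i$ is a uniform subset of size $a_0-J$, and $\mathbb Ev(a_0-J)\le2\bar v$. Certification and Lemma 2 give
$$\mathbb E(f-\psi(a_0-J))^2\le6\bar v+\delta,\tag{10}$$
$$|\mathbb Ef-\mathbb E\psi(a_0-J)-\mathbb Eb(a_0-J)|\le2\epsilon\sqrt{2\bar v}+2\delta.$$
The laws of $a_0$ and $a_0-J$ differ at no more than $2L$ points, by $2/W$ at each. The Cauchy–Schwarz inequality gives
$$|\mathbb Eb(a_0-J)-\mathbb Eb(a_0)|\le\sqrt{8L\bar v/W}\le\epsilon\sqrt{2\bar v}.$$
Also $|\psi(a_0-J)-\psi(a_0)+J\psi'(a_0)|\le u^2L^2$. Combining these bounds with (9),
$$\mathbb Ef=C_0-C_1J\pm O(\sqrt\kappa\,uL),\tag{11}$$
where $C_0$ and $C_1=\mathbb E\psi'(a_0)\ge u/4$ do not depend on the path or the names.

*Step 3: the model reacts to pairs of requests.* For $\theta\in[-\frac12,\frac12]^L$, let $\nu_\theta$ give the name $(r,\pm)$ probability $(1\pm\theta_r)/(2L)$. Let $\phi(\theta)=\mathbb Ef$ for a uniformly random path with independent requests from $\nu_\theta$. This is a polynomial in $\theta$. We have
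$$\mathbb E_\theta J=\sum_r\Big[2-\Big(1-\frac{1+\theta_r}{2L}\Big)^L-\Big(1-\frac{1-\theta_r}{2L}\Big)^L\Big].$$
Each summand is even in $\theta_r$ and has second derivative at most $-1/12$. So $\mathbb E_0J-\mathbb E_\theta J\ge\|\theta\|^2/24$. For $\Theta$ uniform on the cube and $\kappa$ small, (11) gives $\mathbb E\phi(\Theta)-\phi(0)=\Omega(uL)$.

For $0\le z\le1$, integration by parts gives
$$\frac d{dz}\mathbb E\phi(z\Theta)=\frac z2\sum_r\mathbb E\big[(\tfrac14-\Theta_r^2)\,\partial_r^2\phi(z\Theta)\big].$$
Hence some $\theta$ in the cube satisfies $\sum_r|\partial_r^2\phi(\theta)|=\Omega(uL)$. Fix this $\theta$. Write $x_t$ for the request at position $t$, and for $s<t$ define
$$I_{s,t,r}=\sum_{\alpha,\beta\in\{\pm1\}}\alpha\beta\;\mathbb E[f\mid x_s=(r,\alpha),\ x_t=(r,\beta)].$$
Differentiating the product law twice gives $\partial_r^2\phi=\frac1{2L^2}\sum_{s<t}I_{s,t,r}$. Thus, for a uniform pair $s<t$ and a uniform $r$,
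$$\mathbb E|I_{s,t,r}|=\Omega(u).\tag{12}$$

*Step 4: isolating one pair.* Take a grid with $R=4L^2$ rows if $L=\lfloor(T/4)^{1/3}\rfloor$, and with $R=2$ rows otherwise. Given $\omega$ and the grid, $f$ is a function of the independent variables $y_1,\dots,y_L$, where $y_t$ consists of the client and the request at position $t$. Let $V_f$ be the expectation of its conditional variance. Changing one request changes $\psi(a_0-J)$ by at most $u$. By (10) and the Efron–Stein inequality [29],
$$V_f\le12\bar v+2\delta+u^2L\le(14\kappa+1/L)\,u^2L^2/\epsilon^2.\tag{13}$$

Draw $s<t$ and $r$ uniformly, and draw a prefix $y_1,\dots,y_{s-1}$. Draw distinct clients $j,j'$ from column $s$, with independent requests $x,x'\sim\nu_\theta$. Let $\Phi(y_s,x_t)$ be the conditional mean of $f$ given $\omega$, the grid, the prefix, $y_s$ and $x_t$. Define
$$Z^*=\sum_{\beta\in\{\pm1\}}\beta\,\big[\Phi((j,x),(r,\beta))-\Phi((j',x'),(r,\beta))\big].$$

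Consider the orthogonal Hoeffding decomposition $f=\sum_{S\subseteq\{1,\dots,L\}}f_S$ in the variables $y_t$ [29]. Only sets $S\subseteq\{1,\dots,s\}\cup\{t\}$ contribute to $\Phi$, and those missing $s$ or $t$ cancel in $Z^*$. What remains comes from $f_{s,t}$, the sum of the components whose two largest indices are $s$ and $t$. Different pairs use different components, so $\sum_{s<t}\mathbb Ef_{s,t}^2\le V_f$.

For uniform $r$ and fixed $\beta$, the law of $(r,\beta)$ has density at most 4 with respect to $\nu_\theta$. By Jensen's inequality, each of the four remaining terms has second moment at most $4\,\mathbb Ef_{s,t}^2$. Averaging over $s<t$ gives $\mathbb E(Z^*)^2=O(V_f/L^2)$.

If $R=2$, the adversary corrupts the grid clients other than $j$ and computes $Z=Z^*$ by simulation, as in Lemma 5.

If $R=4L^2$, it runs the prefix, forks to $j$ and $j'$, and shuffles the later columns. It estimates each of the four values of $\Phi$ by averaging $L^2$ of the resulting continuations. In these continuations, the client in column $t$ requests the appropriate $(r,\beta)$, and all other requests are independent draws from $\nu_\theta$. All requests are fixed before the execution, and there are at most $4L^3\le T$ sessions. Let $Z$ be the resulting estimate of $Z^*$. Lemma 4 and the same density bound give $\mathbb E(Z-Z^*)^2=O(V_f/L^2)$.

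In both cases, $Z$ is computed from the view, $|Z|\le2$, and
$$\mathbb EZ^2=O(V_f/L^2).\tag{14}$$

*Step 5: privacy.* For $\alpha\in\{\pm1\}$, let $\mathsf P_\alpha$ be the same experiment with the request of $j$ changed from $x$ to $(r,\alpha)$. This is a neighboring input. The branches through $j'$ are unaffected, so
$$\mathbb E_{\mathsf P_{+1}}[Z\mid s,t,r]-\mathbb E_{\mathsf P_{-1}}[Z\mid s,t,r]=I_{s,t,r}.$$
Compare each $\mathsf P_\alpha$ with the original experiment using Lemma 2. By (13) and (14),
$$\mathbb E|I_{s,t,r}|\le4\epsilon\,\mathbb E|Z|+8\delta=O\big(u\sqrt{\kappa+1/L}\big).$$
Since $L\ge\lfloor(4\kappa)^{-1/3}\rfloor$, this contradicts (12) for small $\kappa$. Hence (9) fails, and $\mathcal E=\Omega(du^2L^2/\epsilon^2)$ with $L^2=\Omega(c^2+T^{2/3})$. □
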